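# Bounding enstrophy growth in the Burgers equation: limits of polynomial auxiliary functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well time-independent polynomial auxiliary functions can bound the largest enstrophy reached by mean-zero periodic solutions of the viscous Burgers equation. For large initial enstrophy $\Phi_0$, the true maximum is known to be of order $\Phi_0^{3/2}$. We prove that no global auxiliary function of degree $d=\Phi_0^{o(1)}$ gives a bound better than $\Phi_0^{2-o(1)}$, even if it is nonlocal in space and its coefficients depend on $\Phi_0$. The same holds when its constraints are imposed only where the energy inequality and the maximum principle confine trajectories. An explicit quartic attains the exponent 2, so this is the optimal exponent for every fixed $d\ge4$. Conversely, we construct polynomials of degree at most $d$ that give the bound $O(\Phi_0^{3/2}+d^{-1}\Phi_0^2\log^2\Phi_0)$. A degree growing as a power of the Reynolds number is therefore necessary and sufficient to improve on the quartic exponent.

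## 1 Introduction

The largest value of an observable along trajectories of a differential equation can be bounded without solving the equation. It is enough to find an *auxiliary function* that dominates the observable and does not increase in time. Fantuzzi and Goluskin [1] developed this idea into a convex optimization framework. For polynomial ODEs they proved, under strong duality and compactness assumptions, that bounds computed by sum-of-squares (SOS) optimization become sharp as the polynomial degree grows. That result concerns one system at a time. In fluid mechanics one usually wants a scaling law at large Reynolds number, and only low degrees are affordable, so it matters whether the degree must grow with the Reynolds number.

A standard test problem is the maximum enstrophy $\Phi^*$ of solutions to the Burgers equation with initial enstrophy $\Phi_0$. Building on estimates of Lu and Doering [2], Ayala and Protas [3] proved $\Phi^*=O(\Phi_0^3)$ and observed the exponent $3/2$ numerically. Pelinovsky [4] showed that this exponent is attained, and Albritton and De Nitti [5] proved the matching upper bound using the decay of total variation; see [6] for a survey. In [1], the cubic bound was recast in terms of an auxiliary function, and the authors asked whether other auxiliary functions do better. Their computations for a 16-mode truncation were encouraging: sextic polynomials came within 9% of numerical lower bounds over four orders of magnitude in $\Phi_0$.

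We show that for the PDE this accuracy cannot persist as $\Phi_0\to\infty$. Among time-independent global polynomial auxiliary functions, degree four lowers the exponent from 3 to 2, and no degree of size $\Phi_0^{o(1)}$ lowers it further. We assume no ansatz and no SOS structure, so the obstruction applies to every method of constructing such polynomials. We also show that any positive power of $\Phi_0$ is a high enough degree to beat the exponent 2, and that degree $O(\Phi_0^{1/2}\log^2\Phi_0)$ recovers the true scaling.

The closest earlier result we know for a PDE is that of Nobili and Otto [7]. They proved that the background method, which corresponds to a class of quadratic auxiliary functions, cannot give the optimal bound on heat transport in convection at infinite Prandtl number. For ODEs, polynomial Lyapunov functions can fail to exist [8] or can require very high degree [9], but the systems concerned are designed for that purpose. Here the equation is classical, the loss is a power of the Reynolds number, and the degree may be unbounded.

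The exponent 2 has a simple meaning. Initial data have amplitude at most of order $A=\Phi_0^{1/2}$, which plays the role of the Reynolds number. A viscous shock of this amplitude has width $1/A$ and enstrophy of order $A^3$, and the decay of total variation allows only boundedly many such shocks. Filling the domain with them would give enstrophy $A^4$. Our proof shows that low-degree polynomials cannot exclude a cascade in which each bump splits into many narrower bumps of almost the same height, until the domain is nearly filled.

Section 2 states the results. Section 3 proves the lower bound, and Section 4 constructs the high-degree auxiliary functions. Section 5 treats iterative refinement and Galerkin truncations, and Section 6 concludes. Two lemmas are proved in appendices.

## 2 Bounds using polynomial auxiliary functions

### 2.1 Bounding framework

Let $\mathcal X$ be the space of mean-zero, 1-periodic $H^1$ functions, and consider
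$$\dot u=F(u):=u_{xx}-uu_x,\qquad \Phi(u):=\tfrac12\|u_x\|_2^2. \tag{2.1}$$
Solutions are continuous in $\mathcal X$ and smooth for $t>0$. Let $X_0=\{u\in\mathcal X:\Phi(u)=\Phi_0\}$, let $\Phi^*$ be the supremum of $\Phi$ along trajectories from $X_0$, and put $A=\Phi_0^{1/2}$. By the Sobolev and Poincaré inequalities, the maximum principle and the decay of energy, these trajectories satisfy
$$\|u\|_\infty^2\le \frac{\Phi_0}{6},\qquad \|u\|_2^2\le\frac{\Phi_0}{2\pi^2}. \tag{2.2}$$

A *polynomial of degree at most $d$* on a normed space is a sum $V=\sum_{k\le d}V^{[k]}$, where $V^{[k]}$ is the diagonal of a bounded $k$-linear form. We write $V'(u)[v]$ for its directional derivative. Let $\Omega\subseteq\mathcal X$ contain all trajectories from $X_0$. A polynomial $V$ on $\mathcal X$ is an auxiliary function on $\Omega$ if
$$\mathcal LV(u):=V'(u)[F(u)]\le0,\qquad V(u)\ge\Phi(u) \tag{2.3}$$
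for all smooth $u\in\Omega$. Then $\Phi^*\le\sup_{X_0}V$. The best bound available at degree $d$ is
$$\lambda_d(\Omega):=\inf\Big\{\sup_{X_0}V:\ \deg V\le d,\ V\text{ satisfies (2.3)}\Big\}.$$
For global auxiliary functions, meaning $\Omega=\mathcal X$, we write $\lambda_d$.

**Example 2.1.** Integration by parts gives
$$\mathcal L\Phi=-\|u_{xx}\|_2^2+\int uu_xu_{xx}\le\frac14\int u^2u_x^2=-\frac1{48}\,\mathcal L\!\int u^4. \tag{2.4}$$
Thus $V=\Phi+\frac1{48}\int u^4$ is a global auxiliary function, and (2.2) yields $\lambda_4\le\Phi_0+\Phi_0^2/(576\pi^2)$. We make no claim of novelty for this elementary estimate. ◁

### 2.2 Dependence of optimal bounds on the degree

**Theorem 2.1.** *For every $\eta>0$ there is $c>0$ such that*
$$\lambda_d\ge\Phi_0^{2-\eta}\qquad\text{whenever }\Phi_0\ge1/c\text{ and }1\le d\le\Phi_0^{\,c}.$$
*The same bound holds for $\lambda_d(\Omega)$ if $\Omega$ contains, besides the trajectories from $X_0$, every smooth odd $u$ with $\max(\|u\|_\infty^2,\|u_x\|_\infty)\le\Phi_0^{1-c}$.*

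For large $\Phi_0$ the set defined by (2.2) satisfies this condition. Some condition is needed, since a constant gives the sharp bound on $\Omega=\{\Phi\le\Phi^*\}$.

**Theorem 2.2.** *There is an absolute constant $C$ such that, for $d\ge4$ and $\Phi_0\ge2$,*
$$\lambda_d\le C\Big(\Phi_0^{3/2}+\frac{\Phi_0^2\log^2\Phi_0}{d}\Big).$$

Together the theorems show that, for degrees $d=d(\Phi_0)\ge4$ and $\Phi_0\to\infty$,
$$\lambda_d=\Phi_0^{2-o(1)}\quad\text{if and only if}\quad d=\Phi_0^{o(1)}.$$

Both proofs use classical inequalities of Chebyshev and Bernstein [10]. If a real polynomial $p=\sum p_kz^k$ of degree at most $d$ is bounded by 1 on $[-1,1]$, then
$$|p(z)|\le\big(|z|+\sqrt{z^2-1}\big)^d\quad(z\in\mathbb R,\ |z|\ge1),\qquad\quad |p_k|\le \mathrm e\,d^k. \tag{2.5}$$
The second bound is Cauchy's estimate on the circle $|z|=1/d$, since $|p(z)|\le \mathrm e^{d|z|}$ for complex $z$.

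## 3 Limitations of low-degree auxiliary functions

Suppose that Theorem 2.1 fails for some $\eta$. Letting $c\to0$ gives a sequence of counterexamples with $A\to\infty$ and $d=A^{o(1)}$. All statements in this section hold sufficiently far along this sequence.

### 3.1 Certificates on cells

Fix an integer $K\ge2$, to be chosen in terms of $\eta$. Define $Q,m,R,q$, all fixed powers of $A$, by
$$m=Q^{(K+1)^2},\qquad A=Q^{2K^2+1}m^{K+10},\qquad R=Q^{1/3},\qquad q=m^{-2}.$$
Let $D=\lceil d\log A\rceil$, so that $D\to\infty$ and $D=A^{o(1)}$. A quantity is *negligible* if it is $O(A^{-Cd})$ for every constant $C$. Examples are $m^{-D}$ and the time step $h:=\mathrm e^{-A}$.

For $i=0,\dots,K$, define a length, an amplitude and a number of time steps by
$$L_i=\frac{m^{-i}}{32},\qquad B_i=AQ^{-1-2Ki},\qquad N_K=0,\quad N_i=N_{i+1}+\Big\lceil \frac{L_i}{B_ih}\Big\rceil .$$
Then $B_iL_i\ge m^{10}/32$ and $N_ih\le2L_i/B_i\le1$. A *cell of level $i$* is an open interval $I$ of length $16L_i$. Its *test states* are the functions in
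$$\mathcal U(I)=\{u\in C_c^\infty(I):\ \|\partial_x^ju\|_\infty\le(A/R)^{j+1}\text{ for }0\le j\le3\}.$$
Let $Su=u+hF(u)$. Both $S$ and $\Phi$ are additive on functions with disjoint supports, and a sum of test states on disjoint subintervals of $I$ is a test state on $I$.

The *size* of a polynomial $W$ on $C_c^1(I)$ is the supremum of $|W(u)-W(0)|$ over the ball $\|u\|_{C^1}\le A^2$. This ball contains $\mathcal U(I)$ and $S\,\mathcal U(I)$. By (2.5), a polynomial of degree at most $d$ and size $A^{O(d)}$ has first and second derivatives bounded by $A^{O(d)}$ on it.

A *certificate* on a cell of level $i$ is a sequence $W_0,\dots,W_N$ of polynomials of degree at most $d$, with $N=N_i$, such that
$$W_n(Su)\le W_{n-1}(u)\quad(1\le n\le N),\qquad W_N(u)\ge\Phi(u)\qquad\text{for }u\in\mathcal U(I). \tag{3.1}$$
Its size is the largest size of its members.

Let $\mathcal G(\Lambda)$ consist of the smooth $\phi$ supported in $[-1,1]$ with $\|\phi^{(j)}\|_\infty\le\Lambda^jj!^2$ for all $j\ge0$. Fix a cutoff $\zeta\ge0$ that equals 1 on $[-\frac12,\frac12]$ and lies in $\mathcal G(C)$ for some constant $C$. Call $\phi$ *tame* if $\phi/\Lambda\in\mathcal G(\Lambda)$ for some $\Lambda=D^{O(1)}$. Sums, products and derivatives of tame functions are tame.

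The *$\Lambda$-bumps* of a level-$i$ cell with center $x_I$ are the functions $B_i\phi((x-x_I)/L_i)$ with $\phi\in\mathcal G(\Lambda)$. We always take $\Lambda=D^{O(1)}$, so these are test states. The *value* of a certificate is
$$\operatorname{val}_\Lambda(W)=(1-q)W_0(0)+q\sup\{W_0(w):w\text{ is a }\Lambda\text{-bump}\}.$$

**Proposition 3.1.** *For each level $i$ and constant $C$ there is $\Lambda=D^{O(1)}$ such that every certificate of size at most $A^{Cd}$ on a cell of level $i$ satisfies*
$$\operatorname{val}_\Lambda(W)\ge E_i/\Lambda,\qquad E_i:=m^{3K}Q^{K^2(K-i)}.$$

We first deduce the theorem, and then prove the proposition in Sections 3.2–3.4.

*Proof of Theorem 2.1.* Let $V$ satisfy (2.3) with $\lambda:=\sup_{X_0}V<A^{4-2\eta}$. Then $0\le V\le\lambda$ along trajectories from $X_0$.

The same bounds hold whenever $\Phi(u)\le\Phi_0$. Indeed, choose bounded $c_n$ with $u+c_nn^{-1}\sin 2\pi nx\in X_0$. These data converge uniformly to $u$, so by the Cole–Hopf formula the solutions converge in $\mathcal X$ at each $t>0$. Let $n\to\infty$ and then $t\to0$.

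Take the level-0 cell $I=(0,\frac12)$, and let $\tilde u$ be the odd periodic extension of $u$. Define
$$W_n(u)=V(\tilde u)+1+(N_0-n)h .$$
By (2.5), these polynomials have size $A^{O(d)}$. For test states, $\tilde u\in\Omega$ and
$$V(\widetilde{Su})\le V(\tilde u)+h\,\mathcal LV(\tilde u)+h^2A^{O(d)}.$$
Hence $W$ is a certificate. This would remain true if each inequality in (2.3) held only up to an error of $\frac12$.

Level-0 bumps satisfy $\Phi(\tilde w)\le D^{O(1)}A^2/Q^2\le\Phi_0$, so $\operatorname{val}_\Lambda(W)\le\lambda+2$. Proposition 3.1 now gives $\lambda+2\ge E_0A^{-o(1)}$. However,
$$\frac{\log E_0}{\log A}=\frac{3K(K+1)^2+K^3}{(K+10)(K+1)^2+2K^2+1}$$
exceeds $4-2\eta$ when $K$ is large. This is a contradiction. ∎

### 3.2 Combining cells

A polynomial can couple different cells. The next lemma shows that this gives no advantage. Its proof uses a discrete form of the duality between auxiliary functions and occupation measures [11].

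**Lemma 3.1.** *Let $I_1,\dots,I_r\subset I$ be disjoint cells of the same level $i$. Suppose that every certificate of size at most $H':=2\cdot4^dH$ on any $I_j$ has $\operatorname{val}_\Lambda\ge E$. Let $W_0,\dots,W_{N_i}$ have degree at most $d$ and size at most $H$, and satisfy (3.1) on $\mathcal U(I)$. Then*
$$\sup_{w_1,\dots,w_r}\ \mathbb E\,W_0\Big(\sum_j\epsilon_jw_j\Big)\ge rE,$$
*where $w_j$ ranges over the $\Lambda$-bumps of $I_j$, and the $\epsilon_j\in\{0,1\}$ are independent with mean $q$.*

*Proof.* Fix one $I_j$ and write $N=N_i$. A *chain* consists of finitely supported probability measures $\pi$ on the bumps and $\mu_0,\dots,\mu_N$ on $\mathcal U(I_j)$. Put $\hat\mu_0=(1-q)\delta_0+q\pi$, and let $\hat\mu_n$ be the image of $\mu_{n-1}$ under $S$. For polynomials $U_0,\dots,U_N$ of degree at most $d$ and size at most $H'$ with $U_n(0)=0$, set
$$\Gamma(U,\mu)=\mu_N(\Phi)+\sum_{n=0}^N(\hat\mu_n-\mu_n)(U_n).$$
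The supremum over chains is
$$\operatorname{val}_\Lambda(U)+\sum_{n=1}^N\sup_{\mathcal U(I_j)}(U_n\circ S-U_{n-1})+\sup_{\mathcal U(I_j)}(\Phi-U_N).$$
This is the value of a certificate obtained by adding constants to the $U_n$, so it is at least $E$.

The set of such $U$ is convex, and it is compact under pointwise convergence by Tychonoff's theorem and polarization. The function $\Gamma$ is affine in each argument and continuous in $U$. Under these conditions the minimax theorem [12] allows the minimum and supremum to be exchanged. For each $\varepsilon>0$ there is therefore a chain $\mu^j$ with
$$\mu^j_N(\Phi)-H'\sum_n\|\hat\mu^j_n-\mu^j_n\|_*\ge E-\varepsilon, \tag{3.2}$$
where $\|\cdot\|_*$ is the supremum over polynomials of degree at most $d$ and size at most 1.

Now let $\mu_n$ and $\hat\mu_n$ denote the convolutions over $j$ of these measures. Because the cells are disjoint, $\mu_n$ is supported in $\mathcal U(I)$, its image under $S$ is $\hat\mu_{n+1}$, and $\mu_N(\Phi)=\sum_j\mu_N^j(\Phi)$. By (2.5), $W_n(\,\cdot+v)$ has size at most $H'$ whenever $\|v\|_{C^1}\le A^2$. Replacing one factor of the convolution at a time gives
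$$\mu_n(W_n)\le\hat\mu_n(W_n)+H'\sum_j\|\hat\mu_n^j-\mu_n^j\|_* .$$
Also, (3.1) gives $\hat\mu_n(W_n)\le\mu_{n-1}(W_{n-1})$ and $\mu_N(\Phi)\le\mu_N(W_N)$. Combining these inequalities with (3.2) yields $\hat\mu_0(W_0)\ge r(E-\varepsilon)$. The left side is an average of the expectations in the statement. ∎

### 3.3 Estimates in one cell

Fix a certificate of size $A^{O(d)}$ on a cell of level $i<K$. Measure length, amplitude and time in units of $L_i$, $B_i$ and $L_i/B_i$. Then
$$I=(-8,8),\qquad F(u)=\nu u_{xx}-uu_x,\qquad \nu=\frac1{B_iL_i}\le32m^{-10}.$$
Since $B_i\le A/Q$, any $u\in C_c^\infty(I)$ with $\|\partial_x^ju\|_\infty=O(\nu^{-j})$ for $j\le3$ is a test state. Write $W(t,\cdot)=W_n$ with $n=\lceil tL_i/(B_ih)\rceil$. The final time $T$ lies in $[1,2]$.

Every path of test states with $\|\dot u\|_{C^3}\le A^{O(1)}$ satisfies, for $s\le t$,
$$W(t,u(t))\le W(s,u(s))+\int_s^tW'(\sigma,u)[\dot u-F(u)]\,d\sigma+\text{negligible}. \tag{3.3}$$
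To see this, use the chain rule between grid times. At a grid time, the jump is at most $W_{n+1}(u)-W_{n+1}(Su)$. By Taylor's theorem this equals the integral of $-W'[F(u)]$ over the next step, up to $h^2A^{O(d)}$. The total error, including incomplete steps at the ends, is $hA^{O(d)}$.

A first consequence is that
$$W(t,u)\ge-\text{negligible}\quad\text{if }\operatorname{supp}u\subseteq[-1,1]\text{ and }\|\partial_x^ju\|_\infty\le\nu^{-j}\text{ for }0\le j\le5. \tag{3.4}$$
Indeed, let $v$ solve $\dot v=F(v)$ on the line with $v(0)=u$. Standard parabolic estimates, after rescaling to unit viscosity, give $\|\partial_x^jv\|_\infty=O(\nu^{-j})$ for $j\le5$. The comparison principle gives $|v(s,x)|\le\exp[-(|x|-1-2s)/\nu]$. By interpolation, $v$ and its first four derivatives are negligible for $|x|\ge6$ and $s\le2$. Cut $v$ off in $6\le|x|\le7$, apply (3.3) from time $t$ to time $T$, and use $W(T,\cdot)\ge\Phi\ge0$.

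Put $M_\Lambda=1+\operatorname{val}_\Lambda(W)/q$. We write $X\lesssim Y$ if $X\le\Lambda M_\Lambda Y$ for some $\Lambda=D^{O(1)}$. The exponent may depend on $K$ and on the exponents in the hypotheses, including those of tame functions, but not on $A$ or $W$. Since $S0=0$, the definitions give
$$0\le W(t,0)\lesssim q,\qquad W(0,\phi)\lesssim1\quad\text{for }\phi\in\mathcal G(D^{O(1)}). \tag{3.5}$$

A narrow bump placed on a steep front can be produced from data that vary on a much larger scale. The front can then be removed by polynomial extrapolation. This gives the following bound, proved in Appendix A.

**Lemma 3.2.** *Let $t\in[\frac12,1]$, $\ell\in[\frac1m,\frac14]$ and $w=\sum_{j=1}^r\phi_j((x-x_j)/\ell)$, where $1\le r\le d$, $|x_j|\le\frac14$, and the $\phi_j$ are tame with a common exponent. There is $\beta=D^{-O(1)}$ such that $|W(t,aw)|\lesssim1$ for $|a|\le\beta$.*

For a single bump we need to gain almost a factor of $\ell$. The gain comes from an algebraic property of the inviscid Lie derivative $\mathcal NP(u):=-P'(u)[uu_x]$, proved in Appendix B. Let $\chi(x)=x\zeta(x/2)$.

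**Lemma 3.3.** *Let $P$ be a homogeneous polynomial of degree $k\ge1$ on $C_c^1(I)$. Let $\phi$ be smooth and supported in $[-1,1]$, and put $g(\ell)=P(\phi(\cdot/\ell))$. Then*
$$\prod_{j=1}^k(\ell\partial_\ell-j)\,g\,\Big|_{\ell=1}=\sum_\alpha c_\alpha\,\mathcal NP(\psi_\alpha).$$
*The sum is finite, and each $\psi_\alpha$ is built from $\phi$ and $\chi$ by linear combinations, products and derivatives. These operations and the $c_\alpha$ depend only on $k$.*

In particular, a homogeneous polynomial conserved by smooth inviscid flows is $O(\ell)$ on bumps of width $\ell$. We now show that each even homogeneous part of $W$ of degree less than $K$ is close enough to being conserved.

**Lemma 3.4.** *Fix $|x_*|\le\frac14$ and write $\phi_\ell=\phi((x-x_*)/\ell)$. For tame $\phi$,*
$$|W(1,Q^{-2K}\phi_{1/m})|\lesssim Q^{-K^2}.$$

*Proof.* Lemma 3.2 and (2.5) give, for $t\in[\frac12,1]$, $\ell\in[\frac1m,\frac14]$ and $0<a\le Q^{-2}$,
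$$|W^{[k]}(t,\phi_\ell)|\lesssim1\quad(k<K),\qquad\sum_{k\ge K}a^k|W^{[k]}(t,\phi_\ell)|\lesssim a^K. \tag{3.6}$$
By (2.5), a bound of the type $\lesssim$ for the absolute value of a polynomial on all tame functions also holds for its derivatives of fixed order in tame directions. We use this without further comment.

Define weights $b_k=Q^{k(2K-k)}$ and amplitudes $a_k=Q^{2k-2K}$. They are chosen so that degree $k$ dominates at amplitude $a_k$:
$$a_k^jb_j=a_k^kb_k\,Q^{-(j-k)^2}. \tag{3.7}$$
Put $t_n=1-2^{-n-1}$ and $\ell_n=Q^{-2K-1}R^{-n}$. We claim that, for $n=0,\dots,3K^2$ and all tame $\phi$,
$$|W^{[k]}(t,\phi_\ell)|\lesssim R^{-n}b_k\qquad\text{for }0\le k<K,\quad t\in[t_n,1],\quad\ell\in[1/m,\ell_n]. \tag{3.8}$$
When $n=3K^2$ we have $\ell_n=1/m$ and $R^{-n}=Q^{-K^2}$. The lemma then follows by summing at amplitude $a_0$, using (3.6) and (3.7).

The case $n=0$ of (3.8) follows from (3.6), and the case $k=0$ follows from (3.5). Assume (3.8) for some $n<3K^2$. Fix $1\le k<K$, write $a=a_k$, and normalize:
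$$P=\frac{W^{[k]}}{R^{-n}b_k},\qquad Z(t,u)=\frac{W(t,au)}{R^{-n}b_ka^k}.$$
Since $R^{-n}b_K\ge1$, estimates (3.6)–(3.8) give
$$|P(t,\phi_\ell)|\lesssim1,\qquad|(Z-P)(t,\phi_\ell)|\lesssim R^{-3} \tag{3.9}$$
in the range of (3.8). By (3.4), it follows that $-P(t,\phi_\ell)\lesssim R^{-3}$. If $k$ is odd, replacing $\phi$ by $-\phi$ completes the step.

If $k$ is even, we must show that $P(t,\phi_\ell)\lesssim R^{-1}$ for $t\in[t_{n+1},1]$ and $\ell\in[1/m,\ell_{n+1}]$. Let $\tau=R^2\ell/a$. Then $\tau\le RQ^{-3}$, so $[t-\tau,t]\subseteq[t_n,1]$. Take $s$ in this interval, and let $u=\psi_{\ell'}$ with $\psi$ tame and $\ell'\in[\ell,R\ell]$. Applying (3.3) to the constant path $au$ gives
$$Z(t,u)-Z(s,u)+\int_s^tZ'(\sigma,u)[\nu u_{xx}-auu_x]\,d\sigma\le\text{negligible}.$$
The viscous term has magnitude $\lesssim\nu m^2\le R^{-1}$. Since $a\tau/\ell'\le R^2$, replacing $Z$ by $P$ in the other terms costs $\lesssim R^{-1}$ by (3.9). Now $P$ is even and $\mathcal NP$ is odd, so using both $u$ and $-u$ yields
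$$P(t,u)-P(s,u)+a\Big|\int_s^t\mathcal NP(\sigma,u)\,d\sigma\Big|\lesssim R^{-1}. \tag{3.10}$$

Let $\bar P$ be the average of $P$ over $[t-\tau,t]$. Dropping the integral in (3.10) and averaging over $s$ gives the first estimate below. Taking $s=t-\tau$ and using $|P|\lesssim1$ gives the second:
$$P(t,\phi_\ell)-\bar P(\phi_\ell)\lesssim R^{-1},\qquad \ell'\,|\mathcal N\bar P(\psi_{\ell'})|\lesssim\frac{\ell'}{a\tau}\le R^{-1}. \tag{3.11}$$

For $\ell'\in[\ell,R\ell/2]$, apply Lemma 3.3 to the polynomial $\psi\mapsto\bar P(\psi_{\ell'})$. Its inviscid Lie derivative is $\ell'\mathcal N\bar P(\psi_{\ell'})$. Each $\psi_\alpha$ is supported in $[-2,2]$, so $(\psi_\alpha)_{\ell'}$ is a tame function at scale $2\ell'$, and (3.11) applies. Thus $g(\ell')=\bar P(\phi_{\ell'})$ satisfies
$$\Big|\prod_{j=1}^k(\ell'\partial_{\ell'}-j)\,g\Big|\lesssim R^{-1}\qquad\text{on }[\ell,R\ell/2].$$
Moreover, $|(\ell'\partial_{\ell'})^jg|\lesssim1$ for $j<k$ by (3.9). In the variable $\log\ell'$ this is a constant-coefficient ODE with characteristic roots $1,\dots,k$. Solving it from $R\ell/2$ down to $\ell$ by variation of constants gives $|g(\ell)|\lesssim R^{-1}$. The first estimate in (3.11) completes the induction. ∎

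### 3.4 Proof of Proposition 3.1

At level $K$ we have $W_0\ge\Phi$. Testing with the bump of shape $\zeta$ shows that the value is at least a constant times $qB_K^2/L_K=32m^{3K+18}$, which exceeds $E_K$.

Assume the result at level $i+1$, and use the units of Section 3.3 on a cell of level $i$. Place $r=\lfloor m/32\rfloor$ disjoint cells of level $i+1$ in $[-\frac14,\frac14]$. Their bumps have the form $w_j=Q^{-2K}\phi_j(m(x-x_j))$ with $\phi_j$ tame. Lemma 3.1, applied to the part of the certificate that starts at time 1, gives
$$rE_{i+1}D^{-O(1)}\le\sup_{w_1,\dots,w_r}\mathbb E\,W\Big(1,\sum_j\epsilon_jw_j\Big). \tag{3.12}$$
The expectation equals $\sum_Jq^{|J|}\Delta_J$, where $J$ ranges over subsets of $\{1,\dots,r\}$ and
$$\Delta_J=\sum_{J'\subseteq J}(-1)^{|J\setminus J'|}\,W\Big(1,\sum_{j\in J'}w_j\Big).$$
These differences vanish when $|J|>d$. We have $|\Delta_\emptyset|\lesssim q$ by (3.5), and $|\Delta_J|\lesssim Q^{-K^2}$ for $|J|=1$ by Lemma 3.4. In all remaining cases, Lemma 3.2 gives $|\Delta_J|\lesssim2^{|J|}$. Since $mQ^{-K^2}=Q^{2K+1}$ and $(mq)^2=q$, the right side of (3.12) is
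$$\lesssim q+mqQ^{-K^2}+\sum_{s\ge2}(2mq)^s\le2qQ^{2K+1}.$$
Hence, for some $\Lambda=D^{O(1)}$,
$$q+\operatorname{val}_\Lambda(W)=qM_\Lambda\ge\frac{mQ^{-2K-1}E_{i+1}}{\Lambda}=\frac{E_i}{\Lambda}.$$
Enlarging $\Lambda$ absorbs the term $q$. ∎

## 4 Constructing auxiliary functions of high degree

Following the lead of [5], we use a polynomial substitute for the total variation.

*Proof of Theorem 2.2.* Let $A$ be large and $1\le b\le A$. There is a polynomial $p$ of degree $n_0=O(b^{-1}A\log A)$ such that
$$|p|\le1\ \text{ on }[-2A,2A],\qquad|p|\le1/A\ \text{ on }[-2A,0],\qquad p\ge\tfrac34\ \text{ on }[b,2A].$$
Indeed, Jackson's theorem [10] gives a polynomial of degree $O(A/b)$ that maps these three intervals into $[0,1]$, $[0,\frac14]$ and $[\frac34,1]$. Compose it with the polynomial giving the probability that a majority of $O(\log A)$ independent trials succeed.

Define $f$ and $g$ by $f''=p^2$, $g'(s)=sf'(s)-f(s)$ and $f(0)=f'(0)=g(0)=0$. Then $f\ge0$. Since $g''=sp^2$, the function $g(s)$ has the sign of $s$, and $|g(s)|$ is at most $|s|^3/6$ times the maximum of $p^2$ between $0$ and $s$.

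Let $\delta_yu=u(\cdot+y)-u$. Integration by parts gives an identity of Kármán–Howarth–Monin type (compare [13]):
$$\mathcal L\!\int f(\delta_yu)\,dx=-\partial_y\!\int g(\delta_yu)\,dx-\int f''(\delta_yu)\,(\delta_yu_x)^2\,dx. \tag{4.1}$$
With $n=n_0+\lceil C\log A\rceil$ for a large absolute constant $C$, define
$$Y=A\int_0^{1/A}\!\!\int f(\delta_yu)\,dx\,dy,\qquad G=\int\Big(\frac{2u}A\Big)^{2n}dx,\qquad Z=48A^3\Big(b+Y+\frac{\|u\|_2^2}{A^2}+G\Big).$$
On $X_0$ each of the last three terms in brackets is at most 1, so $Z\le192A^3b$ there. We verify two properties of $Z$, writing $U=\|u\|_\infty$.

*First, $\mathcal LZ\le0$.* Identity (4.1) gives $\mathcal LY\le-A\int g(\delta_{1/A}u)$. If $U\le A$, then $\mathcal LY\le\frac13\|\delta_{1/A}u\|_2^2\le\Phi/A^2$. This is absorbed by the energy term, because $\mathcal L\|u\|_2^2=-4\Phi$ and $\mathcal LG\le0$. If $U>A$, then (2.5) gives
$$\mathcal LY\le A^4(2U/A)^{2n_0+3}\le(2U/A)^{2n}\le\big\|\partial_x(2u/A)^n\big\|_2^2\le-\mathcal LG,$$
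where the third inequality holds because $u$ vanishes somewhere.

*Second, $\Phi\le Z$ wherever $\mathcal L\Phi>0$.* At such a state, (2.4) gives $\|u_{xx}\|_2\le U\|u_x\|_2$. Suppose $U\le A$ and $y\le1/A$. Then $\|\delta_yu-yu_x\|_2\le\frac y2\|u_x\|_2$. Also $s_+\le2b+f(s)$ for $|s|\le2A$, and $\delta_yu$ has mean zero. Therefore
$$\tfrac12y^2\Phi\le\|\delta_yu\|_2^2\le4A\int(\delta_yu)_+\le4A\Big(2b+\int f(\delta_yu)\Big).$$
Averaging over $y$ gives $\Phi\le24A^3(2b+Y)\le Z$.

Suppose instead that $U>A$. The inequality $\|u_x\|_2^2\le U\|u_{xx}\|_2$ gives $\|u_x\|_2\le U^2$, so $|u|\ge3U/4$ on an interval of length $1/(16U^2)$. Hence
$$Z\ge G\ge\frac{1}{16U^2}\Big(\frac{3U}{2A}\Big)^{2n}\ge U^4\ge\Phi .$$

Finally, let $\lambda=384A^3b$ and $r=\lceil2\log_2A\rceil$, and define
$$V=\lambda+\lambda^{1-r}\Big(\Phi^r+\frac r{48}Z^{r-1}\!\int u^4\Big).$$
Then $V\ge\lambda+\lambda(\Phi/\lambda)^r\ge\Phi$. The two properties and (2.4) give
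$$\mathcal LV\le r\lambda^{1-r}\Big(\Phi^{r-1}\mathcal L\Phi-\tfrac14Z^{r-1}\!\int u^2u_x^2\Big)\le0.$$
On $X_0$ we have $V\le\lambda+\Phi_0+r2^{1-r}A^4\le3\lambda$. The degree of $V$ is at most $C'b^{-1}A\log^2A$ for an absolute constant $C'$.

If $d\ge C'\log^2A$, the choice $b=\max(1,C'A\log^2A/d)$ proves the theorem. For smaller $d$, and for bounded $A$, it follows from Example 2.1. ∎

## 5 Extensions

Theorem 2.1 extends to two variants used in [1]. In both, we start with $\Omega$ equal to the whole space or to the energy ball in (2.2).

The first variant is the iterative procedure of [1, Appendix C], which intersects $\Omega$ with $\{\Phi\le\lambda\}$ once a bound $\lambda$ is known. The odd states required by Theorem 2.1 have $\Phi\le\Phi_0^{2-2c}$. If $\lambda\ge\Phi_0^{2-o(1)}$, the smaller set still contains them for every fixed $c$ and all large $\Phi_0$. By induction, any fixed number of iterations at degree $\Phi_0^{o(1)}$ gives a bound of at least $\Phi_0^{2-o(1)}$.

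The second variant is Galerkin truncation to $n$ sine modes. The lower bound holds for the truncated ODE if $n\ge\Phi_0^{Cd}$, where $C$ is an absolute constant. To see this, let $\Pi$ be the projection and let $V$ be an auxiliary function for the ODE with $\lambda=\sup_{X_0}V\le\Phi_0^2$. Energy grows at least exponentially backward in time, so every nonzero state with $\Phi\le\Phi_0$ lies on a trajectory from $X_0$. Thus $0\le V\le\lambda$ on this ball. On odd extensions of test states,
$$\|\Pi F(u)-\Pi F(\Pi u)\|_{H^1}+|\Phi(u)-\Phi(\Pi u)|\le A^{O(1)}/n.$$
Hence $V\circ\Pi$ satisfies (2.3) there up to an error $A^{O(d)}/n\le\frac12$, and the proof in Section 3.1 applies. This asymptotic statement does not conflict with the 16-mode computations in [1].

## 6 Conclusions

For enstrophy growth in the Burgers equation, time-independent global polynomial auxiliary functions of any fixed degree $d\ge4$ have optimal exponent 2, whereas the true exponent is $3/2$. The least degree that gives a bound $C\Phi_0^{3/2}$, for a sufficiently large constant $C$, lies between $\Phi_0^c$ and $O(\Phi_0^{1/2}\log^2\Phi_0)$. Our proof does not give a useful value of $c$, and finding the correct power remains open. So does the case of unrestricted time dependence.

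Theorem 2.1 does not cover local auxiliary functions on a set where the total variation is $O(\Phi_0^{1/2})$, because our test states oscillate too much to lie in such a set. This suggests that, in computations for PDEs, building known nonpolynomial estimates into $\Omega$ may achieve more than raising the degree.

## Appendix A. Proof of Lemma 3.2

We use the standard stability of Gevrey bounds. Pointwise bounds of the form $|f^{(j)}|\le D^{O(j)}j!^2$ are preserved by products and compositions, by reciprocals when $f\ge\frac12$, and by inversion when $f'\ge\frac12$. To check this at order $j$, replace each function by its Taylor polynomial and apply Cauchy's estimate on a disc of radius $D^{-O(1)}/j$.

### A.1 Adding a front

Define
$$G(x)=\sum_{j=1}^r\operatorname{arsinh}\frac{x-x_j}{\ell},\qquad g=G'=\sum_{j=1}^r\frac1{\sqrt{(x-x_j)^2+\ell^2}}.$$
Then $|G|\le D$ on $[-1,1]$, $g\ge1/(2\ell)$ on $\operatorname{supp}w$, and $g\le4d$ where $\zeta\ne1$. Cauchy's estimate for each summand gives $|g^{(j)}|\le2^{j+1}j!\,g^{j+1}$. Let
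$$u_1=aw-\theta\zeta G,\qquad (2dD)^{-2}\le\theta\le D^{-2}.$$
Choose $\beta=D^{-O(1)}$ so that $|u_1|\le\frac12$ and $|aw'|\le\frac12\theta\zeta g$ for all such $\theta$ and all $|a|\le\beta$.

It suffices to prove that $|W(t,u_1)|\lesssim1$ uniformly in $\theta$. Indeed, this is a polynomial in $\theta$ of degree at most $d$. By (2.5), extrapolation to $\theta=0$ costs a factor of at most $\big(\frac{2d+1}{2d-1}\big)^d\le3$. The lower bound on $W(t,u_1)$ follows from (3.4). For the upper bound we connect $u_1$ to a bump at time zero.

### A.2 Inviscid backward flow

Let $\xi=x-tu_1(x)$ and $p=d\xi/dx$. The estimates above give
$$\tfrac12+\tfrac14\theta\zeta g\le p\le m,\qquad1+g\le D^{O(1)}p.$$
Since $|u_1^{(j)}|\le D^{O(j)}j!^2(1+g)^j$, we obtain $|p^{(j)}|\le D^{O(j)}j!^2p^{j+1}$.

Let $X(\xi)$ be the inverse map. At each point $x_*$, the function $y\mapsto\xi(x_*+y/p(x_*))$ has derivative 1 at $y=0$ and obeys the Gevrey bounds there. Inverting it gives
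$$|X^{(j+1)}|\le D^{O(j)}j!^2X',\qquad1/m\le X'\le2.$$
Put $v_0=u_1\circ X=(X-\xi)/t$. For $0\le s\le t$, the characteristics $\xi+sv_0(\xi)$ have Jacobian $J_0=1-s/t+(s/t)X'$. This satisfies $J_0\ge1/m$ and $|\partial_\xi^jJ_0|\le D^{O(j)}j!^2J_0$.

Introduce the submultiplicative norms
$$\|f\|_\rho=\sup_{0\le s\le t}\ \sum_{j\ge0}\frac{\rho^j}{j!^2}\|\partial_\xi^jf(s)\|_\infty .$$
For some $\rho=D^{-O(1)}$, the preceding bounds give
$$\|v_0\|_{2\rho}\le1,\qquad\|J_0\|_{2\rho}\le4,\qquad\|1/J_0\|_{2\rho}\le m^2 .$$

### A.3 Correcting for viscosity

For a Lagrangian velocity $v(s,\xi)$, define
$$x_v(s,\xi)=X(\xi)-\int_s^tv\,d\sigma,\qquad J=\partial_\xi x_v,\qquad\mathcal Q(v)=J^{-2}v_{\xi\xi}-J^{-3}J_\xi v_\xi .$$
In these variables the Burgers equation reads $\partial_sv=\nu\mathcal Q(v)$. We solve it approximately by finitely many iterations of
$$v_{n+1}(s)=v_0-\nu\int_s^t\mathcal Q(v_n)\,d\sigma .$$

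Let $\rho_n=(2-\frac n{D+2})\rho$ for $0\le n\le D+2$. Comparing the series term by term shows that $\partial_\xi$ and $\partial_\xi^2$ have norm $D^{O(1)}$ from $\|\cdot\|_{\rho_n}$ to $\|\cdot\|_{\rho_{n+1}}$. Suppose $v$ and $\tilde v$ lie within $m^{-3}$ of $v_0$ in $\|\cdot\|_{\rho_n}$. A Neumann series gives $\|1/J\|_{\rho_{n+1}}\le2m^2$, and so
$$\|\mathcal Q(v)\|_{\rho_{n+1}}\le D^{O(1)}m^6,\qquad\|\mathcal Q(v)-\mathcal Q(\tilde v)\|_{\rho_{n+1}}\le D^{O(1)}m^8\|v-\tilde v\|_{\rho_n}.$$
Since $\nu\le32m^{-10}$, induction gives $\|v_{n+1}-v_n\|_{\rho_{n+1}}\le\frac12m^{-3-n}$ for $n\le D$. Thus $v=v_{D+1}$ satisfies
$$\|v-v_0\|_\rho\le m^{-3},\qquad\|\partial_sv-\nu\mathcal Q(v)\|_\rho\le m^{-D}.$$

Define $u$ by $u(s,x_v(s,\xi))=v(s,\xi)$. Then $u(t)=u_1$, $|u|\le1$, and $u$ is supported in $[-1,1]$. Because $\partial_x=J^{-1}\partial_\xi$, we have $\|\partial_x^ju\|_\infty\le D^{O(1)}m^{2j}$ for $j\le5$, and $\dot u-F(u)$ is negligible in $C^3$. Hence (3.3) applies to this path.

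Finally, $\|x_v(0,\cdot)-\xi\|_\rho\le m^{-3}$, so $u(0)\in\mathcal G(D^{O(1)})$. By (3.3) and (3.5),
$$W(t,u_1)\le W(0,u(0))+\text{negligible}\lesssim1.\qquad∎$$

## Appendix B. Proof of Lemma 3.3

The argument localizes the classical projective symmetry of the Burgers equation [14], under which a bump on a linear ramp is dilated as it evolves. The algebra is modeled on the usual highest-weight calculation for $\mathfrak{sl}_2$.

Write $u=y+v$. Here $v$ is smooth and supported in $[-1,1]$, while $y$ is smooth, supported in $[-2,2]$, and equal to $sx$ on $[-1,1]$ for a number $s=s(y)$. Then
$$-uu_x=-yy_x-s(xv)_x-vv_x .$$
On polynomials in $(y,v)$ we therefore have $\mathcal N=\mathcal N_y+s\mathcal H+\mathcal N_v$, where $\mathcal H$ differentiates with respect to $v$ in the direction $-(xv)_x$. The operator $\mathcal N_y$ commutes with $\mathcal H$ and $\mathcal N_v$, and direct calculation gives
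$$\mathcal N_ys=-s^2,\qquad\mathcal N_v\mathcal H=(\mathcal H+2)\mathcal N_v .$$

Let $P_i$ and $\mathcal E_i$ be the parts of $P(y+v)$ and $\mathcal NP(y+v)$ that have degree $i$ in $y$. Then
$$\mathcal E_{i+1}=\mathcal N_vP_{i+1}+(\mathcal N_y+s\mathcal H)P_i .$$
Write $\equiv$ for equality modulo linear combinations of terms obtained from the $\mathcal E_i$ by applying $\mathcal N_y$, $\mathcal N_v$, $\mathcal H$ and multiplication by $s$. Applying $\mathcal N_v^i$ gives
$$\mathcal N_v^{i+1}P_{i+1}\equiv-\big(\mathcal N_y+s(\mathcal H+2i)\big)\,\mathcal N_v^iP_i .$$
Since $P_0=P(v)$ does not depend on $y$ and $\mathcal N_ys^i=-is^{i+1}$, induction yields
$$\mathcal N_v^iP_i\equiv(-s)^i\,\mathcal H(\mathcal H+1)\cdots(\mathcal H+i-1)P_0 .$$
For $i=k$ the left side vanishes, because $P_k$ does not depend on $v$.

Evaluate this relation at $(y,v)=(\chi,\phi)$, where $s=1$. The operator $\mathcal H$ generates the dilations $v\mapsto\ell^{-1}v(\cdot/\ell)$, so it acts on $g$ as $\ell\partial_\ell-k$. Up to sign, the right side is then $\prod_{j=1}^k(\ell\partial_\ell-j)g$ at $\ell=1$. Since $xv=\chi v$, each omitted term is a linear combination of values of the multilinear form of $\mathcal NP$ at functions built from $\phi$ and $\chi$. Polarization converts these into values of $\mathcal NP$. ∎
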